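\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of the Linear Proximity Bound\\
for the Bike-Dock Reallocation Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dock re-allocation problem is an integer program with multimodular costs
that models the redistribution of docks among $n$ bike sharing stations.
Shioura (2024) bounded by $10n\lambda$ the $\ell_1$-distance from an optimal dock
allocation of the $\lambda$-scaled problem to one of the original problem.
This note gives a short, self-contained proof, which yields the bound
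$(8n+4)(\lambda-1)$. One topological ordering replaces the analysis of sixteen cases.
\end{abstract}

\section{Introduction}

The \emph{dock re-allocation problem} asks how the docks and bikes of a bike sharing
system should be redistributed when only a limited number of docks may be moved.
It was introduced by Freund, Henderson, and Shmoys \cite{FHS2022}.
Our subject is the distance between optimal solutions of this problem and of its
scaled version.

We use the formulation in \cite{Shioura2024}.
Let $N=\{1,\dots,n\}$ index the stations, and write $y(X)=\sum_{i\in X}y(i)$ for
$y\in\R^n$ and $X\subseteq N$.
Station $i$ receives $d(i)$ empty docks and $b(i)$ docks holding a bike.
Its cost is $c_i(d(i),b(i))$, where $c_i:\Z_+^2\to\R$ is multimodular
(see Section~\ref{sec:thm}).
We are given a current allocation $\bar d,\bar b\in\Z_+^n$, capacity bounds $\ell,u$,
and a limit $\gamma$ on the number of docks moved.
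With $\bar x=\bar d+\bar b$, $D=\bar d(N)$, and $B=\bar b(N)$, the problem reads
\[
\begin{array}{l|ll}
\mbox{(DR)} & \mbox{Minimize} & c(d,b)=\sum_{i\in N}c_i(d(i),b(i))\\
 & \mbox{subject to} & d(N)+b(N)=D+B,\\
 & & b(N)\le B,\\
 & & \|(d+b)-\bar x\|_1\le 2\gamma,\\
 & & \ell\le d+b\le u,\quad d,b\in\Z_+^n.
\end{array}
\]

The proximity-scaling algorithm of \cite{FHS2022} solves a sequence of scaled problems
DR$(\lambda)$, in which the variables move in steps of size $\lambda$.
Its running time depends on how far an optimal dock allocation of DR$(\lambda)$
can be from one of DR.
Freund et al.\ bounded this distance by $O(n^7\lambda)$
(see \cite[Proposition~1]{Shioura2024}).
Shioura obtained a linear bound, first without the $\ell_1$-distance constraint
\cite{Shioura2022} and then with it.

\begin{theorem}[{\cite[Theorem~2]{Shioura2024}}]
\label{thm:known}
For each positive integer $\lambda$ and each optimal solution $(d,b)$ of
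{\rm DR$(\lambda)$}, some optimal solution $(d^*,b^*)$ of {\rm DR} satisfies
$\|(d^*+b^*)-(d+b)\|_1\le 10n\lambda$.
\end{theorem}

The proof in \cite{Shioura2024}, the only one we know of, first passes to a
reformulation DR$'$ by a structural result from \cite{Shioura2022}.
It then examines five types of exchange and sixteen combinations of cases,
four of which are settled by further bounds from \cite{Shioura2022}.

Our purpose is to prove Theorem~\ref{thm:known} directly from the definition of
multimodularity.
We write a solution as a table with four columns and fixed row and column sums.
The entries in which the two optimal tables differ by at least $\lambda$ define a
directed graph. A cycle would allow an exchange, so the graph is acyclic.
Weighting each column by its rank in a topological order then gives the bound.

\begin{remark}
Sign-compatible exchange between two optimal solutions is a classical route to
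proximity; see Cook et al.\ \cite{CGST86}, Hochbaum and Shanthikumar \cite{HS90},
and, for exchanges along cycles in discrete convex analysis, Murota and Tamura
\cite{MT04}.
We choose $(d^*,b^*)$ as in \cite{Shioura2024}, and the five exchanges used there
correspond to cycles of our graph.
Lemma~\ref{lem:exchange} is a multi-step form of known inequalities for multimodular
functions \cite{Shioura2022} (Proposition~2.4 of the preprint).
What this note adds is the four-column table and the count by ranks.
\end{remark}

\section{Proximity Theorem for Problem DR}
\label{sec:thm}

We now give the definitions and the precise result.
For $f:\Z_+^2\to\R$, put
\[
\Delta(z;v,w)=f(z+v+w)-f(z+v)-f(z+w)+f(z)
\]
whenever these four points lie in $\Z_+^2$.
The function $f$ is \emph{multimodular} if $\Delta(z;v,w)\ge0$, wherever it is defined,
for each of the three pairs
\begin{equation}
\label{eqn:mm}
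\{v,w\}=\{(1,0),(0,1)\},\quad \{(0,1),(-1,1)\},\quad \{(1,0),(1,-1)\}.
\end{equation}
These are the three defining inequalities in \cite{FHS2022,Shioura2024}.

Fix any feasible solution $(\tilde d,\tilde b)$ of DR.
For a positive integer $\lambda$, the \emph{scaled problem} DR$(\lambda)$ is DR with the
additional componentwise constraint $(d,b)\equiv(\tilde d,\tilde b)\pmod\lambda$.
Requiring all variables to be multiples of $\lambda$, when this is feasible,
is a special case.

\begin{theorem}
\label{thm:main}
For each positive integer $\lambda$ and each optimal solution $(d,b)$ of
{\rm DR$(\lambda)$}, some optimal solution $(d^*,b^*)$ of {\rm DR} satisfies
\[
\|(d^*+b^*)-(d+b)\|_1\le(8n+4)(\lambda-1).
\]
\end{theorem}

For $n\ge2$ we have $8n+4\le10n$, and for $n=1$ the distance is zero because the total
number of docks is fixed.
Thus Theorem~\ref{thm:known} follows, with strict inequality.

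The version for DR$'$ \cite[Theorem~5]{Shioura2024} follows too.
In that problem, $N$ is partitioned into sets $P$ and $Q$, and the bounds $\ell,u$ are
tightened so that $x=d+b$ satisfies $x\ge\bar x$ on $P$ and $x\le\bar x$ on $Q$.
The $\ell_1$-distance constraint is replaced by $x(P)\le\bar x(P)+\gamma$ and
$x(Q)\ge\bar x(Q)-\gamma$.
Under the tightened bounds and $x(N)=\bar x(N)$ we have
\[
\|x-\bar x\|_1=2(x(P)-\bar x(P))=2(\bar x(Q)-x(Q)),
\]
so DR$'$ is itself an instance of DR.

\begin{corollary}
For each optimal solution $(d,b)$ of {\rm DR$'(\lambda)$}, some optimal solution
$(d^*,b^*)$ of {\rm DR$'$} satisfies $\|(d^*+b^*)-(d+b)\|_1<10n\lambda$.
\end{corollary}

\section{Proof of Proximity Theorem}

\subsection{Proof of Theorem \ref{thm:main}}

Multimodularity enters only through the following inequality, proved in
Section~\ref{sec:exchange}. Throughout, ``between'' allows equality.

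\begin{lemma}
\label{lem:exchange}
Let $f:\Z_+^2\to\R$ be multimodular and let $z,z',z^*\in\Z_+^2$.
Suppose that each of the linear forms $(\alpha,\beta)\mapsto\alpha,\ \beta,\ \alpha+\beta$
takes at $z'$ a value between its values at $z$ and $z^*$. Then
\[
f(z')+f(z+z^*-z')\le f(z)+f(z^*).
\]
\end{lemma}

Among the optimal solutions of DR, take $(d^*,b^*)$ with the least value of
$\|d^*-d\|_1+\|b^*-b\|_1$. Put $x=d+b$ and $x^*=d^*+b^*$.
Let
\[
p(i)=\max\{x(i)-\bar x(i),0\},\qquad q(i)=\max\{\bar x(i)-x(i),0\}
\]
be the numbers of docks added to and removed from station $i$.
Then $x=\bar x+p-q$ and $p(N)=q(N)\le\gamma$.
Record $(d,b)$ in the $(n+2)\times4$ table
\begin{equation}
\label{eqn:table}
T=\begin{pmatrix}
d(1)&b(1)&-p(1)&q(1)\\
\vdots&\vdots&\vdots&\vdots\\
d(n)&b(n)&-p(n)&q(n)\\
-d(N)&-b(N)&0&0\\
0&0&p(N)&-q(N)
\end{pmatrix}.
\end{equation}
Its column sums are zero, and its row sums are $\bar x(1),\dots,\bar x(n),-(D+B),0$.
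Form $T^*$ from $(d^*,b^*)$ in the same way.
All row and column sums of the integer matrix $W=T^*-T$ are then zero.
For $i\in N$ we have
\begin{gather}
x^*(i)-x(i)=W_{i1}+W_{i2}=-(W_{i3}+W_{i4}),\label{eqn:pairs}\\
W_{i3}W_{i4}\ge0,\label{eqn:sign}
\end{gather}
where \eqref{eqn:sign} holds because both $-p(i)$ and $q(i)$ are nonincreasing functions
of $x(i)$.

Let $H$ be the directed graph with row vertices $R_1,\dots,R_{n+2}$, column vertices
$C_1,\dots,C_4$, and arcs
\[
R_i\to C_k\ \mbox{ if } W_{ik}\ge\lambda,\qquad
C_k\to R_i\ \mbox{ if } W_{ik}\le-\lambda.
\]
The theorem is the combination of the next two lemmas, proved in
Sections~\ref{sec:acyclic} and~\ref{sec:count}.

\begin{lemma}
\label{lem:acyclic}
The graph $H$ has no directed cycle.
\end{lemma}

\begin{lemma}
\label{lem:count}
If $H$ has no directed cycle, then $\|x^*-x\|_1\le(8n+4)(\lambda-1)$.
\end{lemma}

\subsection{Proof of Lemma \ref{lem:exchange}}
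\label{sec:exchange}

The quantity $\Delta(y;v,w)$ is symmetric in $v$ and $w$, equals $\Delta(y+v+w;-v,-w)$,
and satisfies
\begin{equation}
\label{eqn:add}
\Delta(y;v+v',w)=\Delta(y;v,w)+\Delta(y+v;v',w).
\end{equation}
The lines $\alpha=0$, $\beta=0$, and $\alpha+\beta=0$ cut the plane into six closed
sectors. The integer points of each sector are the nonnegative integer combinations of
two neighbors in the cyclic list
\[
(1,0),\ (0,1),\ (-1,1),\ (-1,0),\ (0,-1),\ (1,-1).
\]

We claim that $\Delta(y;e,e')\ge0$, wherever it is defined, if $e$ and $e'$ are
neighboring or equal members of the list.
The pairs of neighbors are those in \eqref{eqn:mm} and their negatives, so the claim
holds for them.
If $e=e'$, we may assume by negation that $e$ is one of the first three vectors.
Then $e$ is the sum of its two neighbors $g$ and $h$, one of which, say $g$, is
nonnegative. Hence $\Delta(y;e,e)=\Delta(y;g,e)+\Delta(y+g;h,e)\ge0$, and both terms are
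defined because $g\ge0$.

Now put $v=z'-z$ and $w=z^*-z'$.
By hypothesis, a sector containing $v+w$ contains both $v$ and $w$.
Write $v$ and $w$ as sums of the two generators of this sector.
Repeated use of \eqref{eqn:add} expands $\Delta(z;v,w)$ into terms covered by the claim.
All points that occur lie componentwise between $z$ and $z^*$, and hence in $\Z_+^2$.
Thus $\Delta(z;v,w)\ge0$, which is the assertion.
\qed

\subsection{Proof of Lemma \ref{lem:acyclic}}
\label{sec:acyclic}

Suppose that $H$ has a simple directed cycle.
Set $G_{ik}=\lambda$ if the cycle uses the arc $R_i\to C_k$, set $G_{ik}=-\lambda$ if it
uses $C_k\to R_i$, and set $G_{ik}=0$ otherwise.
Then $G\neq0$, and all row and column sums of $G$ are zero.
The tables
\[
T'=T+G,\qquad T''=T^*-G
\]
therefore have the same row and column sums as $T$.
By the definition of $H$, they lie entrywise between $T$ and $T^*$.
In particular, they have the form \eqref{eqn:table}, with nonnegative integer vectors
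$d',b',p',q'$ and $d'',b'',p'',q''$, respectively.

We check that $(d',b')$ is feasible for DR. Put $x'=d'+b'$.
The row sums give $x'=\bar x+p'-q'$ and $x'(N)=D+B$.
Betweenness in the last two rows gives $b'(N)\le B$ and $p'(N),q'(N)\le\gamma$, so
\[
\|x'-\bar x\|_1\le p'(N)+q'(N)\le2\gamma.
\]
For $i\in N$, \eqref{eqn:sign} shows that $G_{i3}+G_{i4}=x(i)-x'(i)$ lies between $0$ and
$W_{i3}+W_{i4}=x(i)-x^*(i)$.
Hence $x'(i)$ lies between $x(i)$ and $x^*(i)$, and $\ell\le x'\le u$.
The same argument, with $W-G$ in place of $G$, shows that $(d'',b'')$ is feasible.

We have seen that $d',b',x'$ lie between $d,b,x$ and $d^*,b^*,x^*$, respectively.
Applying Lemma~\ref{lem:exchange} at each station gives
\[
c(d',b')+c(d'',b'')\le c(d,b)+c(d^*,b^*).
\]
Since $(d',b')\equiv(d,b)\pmod\lambda$, we have $c(d',b')\ge c(d,b)$.
So $(d'',b'')$ is optimal for DR.
It lies between $(d,b)$ and $(d^*,b^*)$, and therefore equals $(d^*,b^*)$ by the choice
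of the latter.
Thus $G_{i1}=G_{i2}=0$ for $i\in N$.
The row sums and \eqref{eqn:sign} then give $G_{i3}=G_{i4}=0$.
As the first $n$ rows determine a table of the form \eqref{eqn:table}, we get $G=0$,
a contradiction.
\qed

\subsection{Proof of Lemma \ref{lem:count}}
\label{sec:count}

Put $\mu=\lambda-1$. Order the vertices of $H$ so that every arc points forward, and let
$\pi(k)\in\{1,2,3,4\}$ be the rank of $C_k$ among the column vertices. Define
\[
s_i=\sum_{k=1}^4\pi(k)W_{ik}\qquad(i=1,\dots,n+2).
\]
The column sums of $W$ are zero, so $\sum_i s_i=0$. We bound each $s_i$ from below.

Let $i\in N$. Choose $j$ so that no other column vertex lies between $C_j$ and $R_i$ in
the order, and put $a_k=\pi(k)-\pi(j)$.
Then $\sum_k|a_k|\le1+2+3=6$, and $s_i=\sum_{k\ne j}a_kW_{ik}$ because row $i$ sums to zero.
For $k\ne j$ we have
\begin{equation}
\label{eqn:entry}
a_kW_{ik}+|a_k|\mu\ge\max\{0,\,|W_{ik}|-\mu\}.
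\end{equation}
This is clear if $|W_{ik}|\le\mu$.
Otherwise $R_i$ and $C_k$ are joined by an arc, which points forward, so the nonzero
integer $a_k$ has the sign of $W_{ik}$ and $a_kW_{ik}\ge|W_{ik}|$.
Summing \eqref{eqn:entry} gives
\begin{equation}
\label{eqn:station}
s_i+6\mu\ \ge\ \sum_{k\ne j}\max\{0,\,|W_{ik}|-\mu\}\ \ge\ |x^*(i)-x(i)|-2\mu.
\end{equation}
For the last step, keep whichever of the column pairs $\{1,2\}$ and $\{3,4\}$ avoids $j$,
and use \eqref{eqn:pairs}.

Row $n+1$ of $W$ has the form $(t,-t,0,0)$, so $s_{n+1}=(\pi(1)-\pi(2))\,t$.
If $t\ge\lambda$, then $H$ contains the path $C_2\to R_{n+1}\to C_1$, and if
$t\le-\lambda$ it contains the reverse path. Either way $s_{n+1}>0$.
Hence $s_{n+1}\ge-|\pi(1)-\pi(2)|\,\mu$ for every $t$, and likewise
$s_{n+2}\ge-|\pi(3)-\pi(4)|\,\mu$.
The two rank differences add up to at most $(4+3)-(2+1)=4$.
Together with \eqref{eqn:station}, this yields
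\[
0=\sum_{i=1}^{n+2}s_i\ \ge\ \|x^*-x\|_1-8n\mu-4\mu .
\]
Lemma~\ref{lem:count}, and with it Theorem~\ref{thm:main}, is proved.
\qed

\end{document}
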